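# Smooth Criteria that Decompose on Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two distributions factor over a chordal graph, their KL-divergence is the sum of its values on the cliques minus the sum of its values on the separators. We ask which other quantities have this property. We consider smooth functions of $r$ strictly positive distributions on finite alphabets, defined on every finite subset of a ground set that contains infinitely many interchangeable binary variables. We show that such a function decomposes if and only if, up to terms involving at most one variable, it has the form $\sum_j\sum_x \mu^j(x)\log P^j(x)$. Here the signed measures $\mu^j$ may depend on the distributions in any smooth way that commutes with marginalization. No chain rule and no invariance under relabelling of states is assumed. In the same setting, the only decomposable Bregman divergences are multiples of the KL-divergence, again up to single-variable terms. We also give the corresponding classification for centred Gaussian models.

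## 1 Introduction and Preliminaries

The cost of inference in a graphical model can be reduced by replacing its chordal graph $G$ with a sparser subgraph. Narasimhan and Bilmes [1] choose this subgraph by dynamic programming on a tree of separators. Their application to graphical models rests on one identity [1, Lemma 2]: the KL-divergence of two distributions that factor over $G$ equals its value on one side of a separator, plus its value on the other side, minus its value on the separator. They add, without proof, that any Bregman divergence may be used in its place. This raises the question of which functions of distributions satisfy the identity.

Existing characterizations of information measures start from other axioms. Those of Aczél, Forte and Ng [2] and Ng [3] treat a distribution as a list of probabilities that may be permuted freely. Baudot and Bennequin [4] derive entropy from the chain rule, and Vigneaux [5] derives the log-determinant and the dimension from it for Gaussian laws. Lang et al. [6] show that functions obeying the chain rule behave like entropy on Markov random fields. Jiao et al. [7] single out the KL-divergence among Bregman divergences, on at least three states, by invariance under sufficient statistics. These results need less regularity than ours. However, the separator identity implies neither the chain rule nor any invariance under changes of state, and we know of no earlier description of its solutions.

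In this paper, we find all smooth solutions on strictly positive distributions, provided that infinitely many interchangeable binary variables are available (Theorem 7). Apart from single-variable terms, a solution is linear in the log-linear parameters of the distributions, and the coefficient of each parameter is an arbitrary smooth function of the marginals on the variables of that parameter. There are therefore many more solutions than the chain rule allows. The Bregman divergences, on the other hand, contribute only the KL-divergence and single-variable terms (Corollary 9).

Section 3 describes the solutions. In Section 4 we show that a solution is determined, up to single-variable terms, by its second-order response to one weakly attached variable. In Section 5 we find all possible responses, prove the classification, and treat Bregman divergences and Gaussian models.

## 2 Notation and Terminology

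Let $\mathcal V$ be a set of variables, each with a finite alphabet. We assume that $\mathcal V$ contains an infinite set $\mathcal V_0$ of variables with alphabet $\{-1,1\}$. The letters $A,B,C,Y$ denote finite sets of variables, and we write $A+s$ and $A-a$ for $A\cup\{s\}$ and $A\setminus\{a\}$. Let $\mathcal X_A$ be the set of configurations of $A$ and $\mathcal F_A$ the algebra of real functions on $\mathcal X_A$. For $B\subseteq A$ we regard $\mathcal F_B$ as a subalgebra of $\mathcal F_A$.

Fix $r\ge1$. A *tuple* on $A$ is a list $\mathbf P=(P^1,\dots,P^r)$ of strictly positive distributions on $\mathcal X_A$, and $\mathbf P_B$ is its list of marginals on $B$. A *criterion* $\Phi$ consists of a $C^\infty$ real function $\Phi_A$ on the tuples on $A$, for every $A$, and is required to be unchanged when the variables of $\mathcal V_0$ are permuted. We write $\Phi_B(\mathbf P)$ for $\Phi_B(\mathbf P_B)$. The entropy $h$ is a criterion with $r=1$, and the KL-divergence $D$ is one with $r=2$. A criterion is *modular* if $\Phi_A(\mathbf P)=\phi_\emptyset+\sum_{v\in A}\phi_v(\mathbf P_v)$.

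A tuple on $A$ *splits* two variables $a,b\in A$ if they are independent given $A-a-b$ under every $P^j$. Equivalently, each $P^j$ is the product of a function in $\mathcal F_{A-b}$ and a function in $\mathcal F_{A-a}$. We put

$$\Delta_{ab}\Phi_A=\Phi_A-\Phi_{A-a}-\Phi_{A-b}+\Phi_{A-a-b}.$$

When an index $j$ has been fixed, $E$ is expectation under $P^j$, and $E_B$ is conditional expectation given the variables in $B$. For a linear operator $L$ on $\mathcal F_A$, $L^*$ is its adjoint for the inner product $E[fg]$. A function also denotes the operator of multiplication by that function. We write $Lf$ for application and $\circ$ for composition, and we put $[g,L]=g\circ L-L\circ g$.

## 3 Decomposable criteria and local functionals

**Definition 1.** *A criterion $\Phi$ is* decomposable *if*

$$\Phi_{A\cup B}(\mathbf P)=\Phi_A(\mathbf P)+\Phi_B(\mathbf P)-\Phi_{A\cap B}(\mathbf P)\tag{1}$$

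*whenever $A\setminus B$ and $B\setminus A$ are independent given $A\cap B$ under every $P^j$.*

By removing leaves one at a time, we see that this is equivalent to the formula "cliques minus separators" on every junction tree over which all the $P^j$ factor. Modular criteria are decomposable. To describe the others we need the following notion.

**Definition 2.** *A* $Y$-local family *assigns to each $A\supseteq Y$ and each tuple $\mathbf P$ on $A$ a multilinear map $L_{\mathbf P}$ on $\mathcal F_A$, smooth in $\mathbf P$, with values in $\mathbb R$ or in $\mathcal F_A$, such that*

$$L_{\mathbf P}(f_1,\dots,f_k)=L_{\mathbf P_B}(f_1,\dots,f_k)$$

*whenever $Y\subseteq B\subseteq A$ and $f_1,\dots,f_k\in\mathcal F_B$. If $Y=\emptyset$, the family is* local.

We usually omit the subscript $\mathbf P$. A local linear functional $\mu$ is thus a signed measure that depends on $\mathbf P$ in a way that commutes with marginalization.

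**Lemma 1.** *If $\mu$ is a local functional, then $\Phi_A(\mathbf P)=\mu_{\mathbf P}(\log P^j)$ satisfies (1).*

*Proof.* Conditional independence gives $\log P^j_{A\cup B}=\log P^j_A+\log P^j_B-\log P^j_{A\cap B}$. Apply $\mu_{\mathbf P}$ and use locality. □

Local functionals are easy to list. Let $\mathcal U_C\subseteq\mathcal F_C$ consist of the functions whose sum over any one coordinate of $C$ is zero. Then $\mathcal F_A=\bigoplus_{C\subseteq A}\mathcal U_C$, and the components $\theta_C(P)$ of $\log P$ are the log-linear parameters of $P$. A functional is local exactly when its restriction to each $\mathcal U_C$ depends only on $\mathbf P_C$. Therefore

$$\mu_{\mathbf P}(\log P^j)=\sum_{C\subseteq A}\big\langle m_C(\mathbf P_C),\,\theta_C(P^j)\big\rangle,\tag{2}$$

where each $m_C$ is an arbitrary smooth map into $\mathcal U_C$. Note that $\theta_C$ is a parameter of the joint distribution, while $m_C$ sees only the marginals on $C$.

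Expectations give entropy, cross-entropy and both KL-divergences. For a less familiar example, let all variables be binary and let $x^v$ be $x$ with the sign of $x_v$ changed. Then

$$D(P\|Q)+\sum_{v\in A}\big(P_v(1)-Q_v(1)\big)^2\sum_xP(x)\log\frac{P(x)}{P(x^v)}\tag{3}$$

is decomposable by Lemma 1. It is nonnegative and vanishes only when $P=Q$.

## 4 Probes and probe forms

Let $Z$ be an infinite set of new variables with alphabet $\{-1,1\}$, which we call *probes*. We extend a criterion to sets containing probes by renaming the probes as unused members of $\mathcal V_0$ and averaging over all changes of their signs. This preserves decomposability. The extension is *symmetric*, that is, unchanged by permutations and sign changes of probes.

In the lemmas below, sets may contain probes and $\Phi$ is symmetric and decomposable. We also require $Y$-local families to commute with permutations and sign changes of the probes outside $Y$. Every family that we construct inherits this property.

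Fix $j$, a tuple $\mathbf P$ on $A$, and a probe $s\notin A$, whose value we also denote by $s$. For $u\in\mathcal F_A$ with $|u|<1$, let $\mathbf P[u]$ be the tuple on $A+s$ with components

$$P^j(x)\,\frac{1+s\,u(x)}2\qquad\text{and}\qquad \frac{P^k(x)}2\quad(k\ne j).$$

Its marginal on $B+s$ is $\mathbf P_B[E_Bu]$. Put

$$\Gamma_{\mathbf P}(u)=\Phi_{A+s}(\mathbf P[u])-\Phi_A(\mathbf P).$$

If $u\in\mathcal F_B$, then (1) gives $\Gamma_{\mathbf P}(u)=\Gamma_{\mathbf P_B}(u)$. In particular $\Gamma(0)$ is a constant. By symmetry, $\Gamma_{\mathbf P}$ is an even function.

**Definition 3.** *The $j$-th* probe form *of $\Phi$ is the symmetric bilinear form $q$ for which*

$$\Gamma_{\mathbf P}(u)=\Gamma(0)+\tfrac12q_{\mathbf P}(u,u)+O(\|u\|^4).$$

The probe form is a local family. We first compute it for the solutions already known. For a local functional $\mu$, define an operator $\dot\mu$ by

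$$E[u\,\dot\mu f]=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mu_{\mathbf P[\epsilon u]}(sf)\qquad\text{for all }u\in\mathcal F_A.$$

If $f\in\mathcal F_B$, the right side depends on $\mathbf P$ and $u$ only through $\mathbf P_B$ and $E_Bu$. Hence $\dot\mu$ is local. For the criterion $\mu(\log P^j)$ we have $\Gamma(u)=\mu_{\mathbf P[u]}(\log\frac{1+su}2)$, and $\mu_{\mathbf P[0]}(su)=0$ by symmetry. Expanding the logarithm shows that its $j$-th probe form is

$$q^\mu(f,g)=E[f\,\dot\mu g+g\,\dot\mu f]-\mu(fg).\tag{4}$$

Its other probe forms vanish. For $\mu=E$ the operator $\dot\mu$ is the identity, so $q^E(f,g)=E[fg]$.

The $j$-th probe form of a modular criterion is $\gamma E[f]E[g]$ for a constant $\gamma$. The modular criterion $\frac\gamma2\sum_{s\in A\cap Z}E[s]^2$ has this $j$-th form, and its other forms vanish.

The next lemma shows that the probe forms determine a criterion up to a modular one. The proof removes an interaction by adding hidden variables, as in the decoration of Ising models [8] and the construction of Boltzmann machines in [9]. We spread the interaction over many weak probes, whose total effect on $\Phi$ tends to zero.

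**Lemma 2.** *If all $r$ probe forms of $\Phi$ vanish, then $\Phi$ is modular.*

*Proof.* For $f\in\mathcal F_{A-b}$ and $g\in\mathcal F_{A-a}$ with $|f|,|g|<1$, put $u(f,g)=(f+g)/(1+fg)$. Then

$$(1+fg)\big(1+s\,u(f,g)\big)=(1+sf)(1+sg).\tag{5}$$

*Step 1: the differential of $\Delta_{ab}\Phi_A$ vanishes at every tuple that splits $a,b$.* Let $\mathbf P$ be such a tuple. Fix $j$, $f\in\mathcal F_{A-b}$ and $g\in\mathcal F_{A-a}$. Obtain $\mathbf P_\epsilon$ from $\mathbf P$ by multiplying $P^j$ by $1+\epsilon^2fg$ and normalizing, and let $u=u(\epsilon f,\epsilon g)$.

By (5), $\mathbf P_\epsilon[u]$ splits $a,b$. At this tuple, $\Phi_{B+s}-\Phi_B=\Gamma(0)+O(\epsilon^4)$ for every $B\subseteq A$. Therefore

$$0=\Delta_{ab}\Phi_{A+s}(\mathbf P_\epsilon[u])=\Delta_{ab}\Phi_A(\mathbf P_\epsilon)+O(\epsilon^4).$$

So the derivative of $\Delta_{ab}\Phi_A$ in the direction $P^j\cdot(fg-E[fg])$ is zero. The products $fg$ span $\mathcal F_A$, so as $j$, $f$ and $g$ vary these directions span the tangent space.

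*Step 2: $\Phi_A$ depends only on the single-variable marginals.* Let $\mathbf P$ be any tuple on $A$. Fix $j$ and distinct $a,b\in A$, and let $\xi\in\mathcal F_A$ sum to zero over $x_a$ and also over $x_b$. We show that $\Phi_A$ has derivative zero when $P^j$ moves in the direction $\xi$.

Let $N$ be large. For each index $k$ and each $z\in\mathcal X_A$, put $\epsilon^2=1-P^k(z)^{1/N}$ and

$$f=\epsilon\,\mathbf 1[x_{A-b}=z_{A-b}],\qquad g=-\epsilon\,\mathbf 1[x_{A-a}=z_{A-a}].$$

Attach $N$ probes with index $k$ and function $u(f,g)$. Let $S=\{s_1,\dots,s_m\}$ consist of all these probes, taken to be independent given $A$ in every component. We have $m=O(N)$, and the function $u_l$ of the probe $s_l$ satisfies $\|u_l\|^2=O(1/N)$.

The product of $1+fg$ over the probes with index $k$ is exactly $P^k$. By (5), the $k$-th component of the joint tuple is therefore $2^{-m}\prod(1+sf)(1+sg)$, with the product over those probes. So the joint tuple splits $a,b$.

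Now add $\delta\,2^{-m}\xi(x)$ to the $j$-th component of the joint tuple, and differentiate the telescoping identity

$$\Phi_{A\cup S}=\Phi_A+\sum_l(\Phi_{A+s_l}-\Phi_A)+\sum_{i<l}\Delta_{s_is_l}\Phi_{A\cup\{s_1,\dots,s_i,s_l\}}$$

at $\delta=0$. Marginals that omit $a$ or $b$ do not move. Hence the left side has the same derivative as $\Delta_{ab}\Phi_{A\cup S}$, which is zero by Step 1. Each term of the last sum also has derivative zero by Step 1.

The term $\Phi_{A+s_l}-\Phi_A$ is $\Gamma$ evaluated at the perturbed tuple on $A$. Its argument is $u_lP^j/(P^j+\delta\xi)$ if $s_l$ has index $j$, and $u_l$ otherwise. By Taylor's theorem, $\Gamma-\Gamma(0)$ is a sum of quartic monomials in $u$ with coefficients smooth in $(\mathbf P,u)$. So this term has derivative $O(\|u_l\|^4)=O(N^{-2})$. The constant does not depend on $N$, because the term involves only $A$ and one probe. The derivative of $\Phi_A$ is thus $O(1/N)$, and hence zero.

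As $a$ and $b$ vary, the admissible $\xi$ span $\bigoplus_{|C|\ge2}\mathcal U_C$, the space of all directions that preserve the single-variable marginals. So $\Phi_A$ is constant on the segment from $\mathbf P$ to the product of its single-variable marginals. At that product, (1) gives $\Phi_A=\Phi_\emptyset+\sum_{v\in A}(\Phi_v-\Phi_\emptyset)$. □

It remains to find which forms occur. The constraint we need comes from attaching two probes in either order. Fix $j$, and define operators $W$ and $y_g$ on $\mathcal F_A$ by

$$q(f,g)=E[f\,Wg],\qquad E[u\,y_gf]=\frac{d}{d\epsilon}\Big|_{\epsilon=0}q_{\mathbf P[\epsilon u]}(f,sg).$$

The operator $W$ is self-adjoint, but it need not be local. The bilinear map $(f,g)\mapsto y_gf$ is local, for the same reason as $\dot\mu$.

**Lemma 3.** *For every $g\in\mathcal F_A$, we have $[g,W]=y_g-y_g^*$.*

*Proof.* Attach two probes $s,s'$ whose conditional distribution in the $j$-th component is

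$$\tfrac14\big[(1+\alpha su)(1+\beta s'u')+\gamma ss'g\big],$$

where $\alpha,\beta,\gamma$ are small. In the other components they are independent and uniform. This tuple is $(\mathbf P[\alpha u])[v]$, with

$$v=\beta u'+\frac{\gamma sg}{1+\alpha su}=\beta u'+\gamma sg-\alpha\gamma ug+O(\alpha^2\gamma).$$

The value of $\Phi$ on it is $\Phi_A(\mathbf P)+\Gamma_{\mathbf P}(\alpha u)+\Gamma_{\mathbf P[\alpha u]}(v)$. The coefficient of $\alpha\beta\gamma$ in the Taylor expansion of this value is $E[u\,y_gu']-q(u',ug)$. Exchanging $s$ and $s'$ shows that the coefficient is symmetric in $u$ and $u'$. Therefore

$$q(ug,u')-q(u,gu')=E[u\,y_gu']-E[u'\,y_gu],$$

which is the claim. □

## 5 Classifying decomposable criteria

Call a family of operators *$Y$-trivial* if it has the form $\tau+J\circ E_Y$, where $\tau\in\mathcal F_Y$ and $J:\mathcal F_Y\to\mathcal F_Y$ depend only on $\mathbf P_Y$. For $Y=\emptyset$ this means $\alpha+\beta E$ with constants $\alpha$ and $\beta$.

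**Lemma 4.** *If $L$ and $L^*$ are both $Y$-local, then $L$ is $Y$-trivial.*

*Proof.* At the tuple $\mathbf P_Y[0]$, symmetry gives $L^*s=s\tau$ for some $\tau\in\mathcal F_Y$. Let $d\in\mathcal F_A$, and let $u\in\mathcal F_A$ be small with $E_Yu=0$. The marginal of $\mathbf P[u]$ on $Y+s$ is $\mathbf P_Y[0]$. So at $\mathbf P[u]$ the equation $E[s\,Ld]=E[d\,L^*s]$ reads $E[u\,Ld]=E[u\tau d]$.

Hence $L-\tau$ has range in $\mathcal F_Y$, that is, $L-\tau=E_Y\circ(L-\tau)$. Also $L^*-\tau$ maps $\mathcal F_Y$ into itself, and taking adjoints gives $E_Y\circ(L-\tau)=E_Y\circ(L-\tau)\circ E_Y$. We may therefore take $J$ to be the restriction of $L-\tau$ to $\mathcal F_Y$. □

We can now solve the equation of Lemma 3. The first step below is an instance of the vanishing of the Hochschild cohomology of a separable algebra [10], which we prove directly. A different cohomology is used to study entropy in [4].

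**Lemma 5.** *There are a local operator $T$ and a local functional $\mu$ such that*

$$q(f,g)=E[f\,Tg+g\,Tf]-\mu(fg).\tag{6}$$

*Proof.* For $f,g\in\mathcal F_Y$, the operator

$$\Omega_{f,g}=f\circ y_g+y_f\circ g-y_{fg}$$

is $Y$-local. Substituting Lemma 3 in the identity $[fg,W]=g\circ[f,W]+[g,W]\circ f$ gives $\Omega_{f,g}^*=\Omega_{g,f}$. By Lemma 4, $\Omega_{f,g}$ is $Y$-trivial.

Let $s\notin A$ be a probe. Working at $\mathbf P[0]$, define for $g,d\in\mathcal F_A$

$$y_g^\sharp d=s\cdot y_g(sd),\qquad T_2d=s\cdot y_sd.$$

By symmetry neither expression depends on $s$, so both lie in $\mathcal F_A$. Both families are local.

*Step 1: there is a local operator $T_1$ such that, for $g\in\mathcal F_Y$, the operator $y_g^\sharp-[g,T_1]$ is multiplication by a function in $\mathcal F_Y$ that depends only on $g$ and $\mathbf P_Y$.*

For $f,g,d\in\mathcal F_A$, apply the $A$-trivial operator $\Omega_{f,g}$ to $sd$. Since $E_A(sd)=0$, we find that $f\circ y_g^\sharp+y_f^\sharp\circ g-y_{fg}^\sharp$ is a multiplication operator. In terms of matrix entries, for $x\ne x'$ in $\mathcal X_A$,

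$$y^\sharp_{fg}(x,x')=f(x)\,y^\sharp_g(x,x')+y^\sharp_f(x,x')\,g(x').$$

Exchange $f$ and $g$, subtract, and let $f$ be the indicator $e_x$ of $x$. This gives

$$y_g^\sharp(x,x')=\big(g(x)-g(x')\big)\,y^\sharp_{e_x}(x,x').$$

Let $T_1$ have off-diagonal entries $y^\sharp_{e_x}(x,x')$, and fix its diagonal by $T_11=0$. Then $y_g^\sharp-[g,T_1]$ is diagonal. Evaluating it at the function $1$ shows that it is multiplication by $y_g^\sharp1+T_1g$. Thus

$$y_g^\sharp d-d\cdot y_g^\sharp1=g\,T_1d+d\,T_1g-T_1(gd).\tag{7}$$

We still have to show that $T_1$ is local. For $B\subseteq A$, let $\partial:\mathcal F_B\to\mathcal F_A$ be the difference between the operators $T_1$ obtained from $\mathbf P$ and from $\mathbf P_B$. The left side of (7) is local, so $\partial(gd)=g\,\partial d+d\,\partial g$. For an indicator function $e$ this gives $(1-2e)\,\partial e=0$, and so $\partial e=0$. Indicators span $\mathcal F_B$, so $\partial=0$.

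*Step 2: for $T=T_1+T_2$ and $g\in\mathcal F_Y$, the operator $N_g=y_g-[g,T]$ is $Y$-trivial.*

At $\mathbf P[0]$, for $d\in\mathcal F_A$, the definitions give

$$s\cdot(\Omega_{s,g}-\Omega_{g,s})d=y_gd+T_2(gd)-g\,T_2d-y_g^\sharp d.$$

The operator $\Omega_{s,g}-\Omega_{g,s}$ is $(Y+s)$-trivial, and $E_{Y+s}d=E_Yd$. Averaging over the two values of $s$ shows that $y_g-[g,T_2]-y_g^\sharp$ is $Y$-trivial. Now add the operator of Step 1.

*Step 3: construction of $\mu$.*

Let $R=W-T-T^*$. Since $[g,T]^*=-[g,T^*]$, Lemma 3 gives $[g,R]=N_g-N_g^*$. Let $\rho=R1$ and $L=R-\rho$. The operator $L$ is self-adjoint, and for $g\in\mathcal F_Y$,

$$Lg=-[g,R]1=(N_g^*-N_g)1.$$

By Step 2, this function lies in $\mathcal F_Y$ and depends only on $g$ and $\mathbf P_Y$. Hence $L$ is local.

After replacing $T$ by $T+L/2$, we have $W=T+T^*+\rho$. This is (6) with $\mu(f)=-E[\rho f]$. Setting $g=1$ in (6) gives $\mu(f)=E[f\,T1+Tf]-q(f,1)$, so $\mu$ is local. □

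Equations (4) and (6) differ only in that $T$ replaces $\dot\mu$. A second use of Lemma 3 removes the difference.

**Lemma 6.** *There are a local functional $\nu$ and a constant $\gamma$ such that $q(f,g)=q^\nu(f,g)+\gamma E[f]E[g]$.*

*Proof.* Take $T$ and $\mu$ from Lemma 5. By locality, at the tuple $\mathbf P[\epsilon u]$ we have $Ts=p(t)s+p_0(t)$, where $t=\epsilon E[u]$ and $p,p_0$ are fixed smooth functions. So (6) gives

$$q_{\mathbf P[\epsilon u]}(f,s)=\epsilon p(t)E[uf]+p_0(t)E[f]+\epsilon E[u\,Tf]-\mu_{\mathbf P[\epsilon u]}(sf).$$

Differentiating at $\epsilon=0$, we obtain

$$y_1=p(0)+p_0'(0)E+T-\dot\mu .$$

By Lemma 3 with $g=1$, the operator $y_1$ is self-adjoint. So $T-\dot\mu$ is local and self-adjoint, and by Lemma 4 it equals $\alpha+\beta E$. Therefore

$$q(f,g)=q^\mu(f,g)+2\alpha E[fg]+2\beta E[f]E[g].$$

Since $q^E(f,g)=E[fg]$, we may take $\nu=\mu+2\alpha E$ and $\gamma=2\beta$. □

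**Theorem 7.** *Let $\Phi$ be a smooth function of $r$ strictly positive distributions on finite alphabets, defined on every finite subset of $\mathcal V$, and invariant under permutations of an infinite set $\mathcal V_0\subseteq\mathcal V$ of binary variables. Then $\Phi$ is decomposable if and only if*

$$\Phi_A(\mathbf P)=\phi_\emptyset+\sum_{v\in A}\phi_v(\mathbf P_v)+\sum_{j=1}^r\mu^j_{\mathbf P}(\log P^j)\tag{8}$$

*for a modular criterion $\phi$ and local functionals $\mu^1,\dots,\mu^r$ that are invariant under permutations of $\mathcal V_0$. Such a representation is unique.*

*Proof.* Lemma 1 shows that (8) is decomposable. Conversely, extend $\Phi$ to the probes and apply Lemma 6 for each $j$, obtaining functionals $\mu^j$ and constants $\gamma_j$. The criterion

$$\Phi_A-\sum_j\mu^j(\log P^j)-\sum_j\frac{\gamma_j}2\sum_{s\in A\cap Z}E_{P^j}[s]^2$$

is symmetric and decomposable, and all its probe forms vanish. By Lemma 2 it is modular, and restricting to $\mathcal V$ gives (8). Every step of the construction commutes with permutations of $\mathcal V_0$.

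For uniqueness, suppose that $\sum_j\mu^j(\log P^j)$ is modular. Extend the $\mu^j$ to the probes by renaming and averaging, as we did for criteria. The sum remains modular. Fix $j$, let $T=\dot\mu^j$, and let $\rho$ be the density of $\mu^j$ with respect to $P^j$. By (4), $T+T^*=\rho+\gamma E$ for a constant $\gamma$.

For $g\in\mathcal F_Y$, the adjoint $[g,T]^*=[g,T]-\gamma[g,E]$ is then $Y$-local, so $[g,T]$ is $Y$-trivial by Lemma 4. Put $T^\sharp d=s\cdot T(sd)$ at $\mathbf P[0]$. Applying $[g,T]$ to $sd$ shows that $[g,T^\sharp]$ is diagonal. A commutator with a diagonal matrix has zero diagonal, so $[g,T^\sharp]=0$ for all $g$. Thus $T^\sharp$ is multiplication by $T^\sharp1$, which is a constant by locality.

Next, $(T-T^\sharp)d=s\cdot[s,T]d$ and $[s,T]$ is $\{s\}$-trivial. Hence $T$ is $\emptyset$-trivial, and $\rho=(T+T^*-\gamma E)1$ is a constant. The probe form is now both $\rho E[fg]$ and $\gamma E[f]E[g]$, which forces $\rho=0$. So every $\mu^j$ is zero. □

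The theorem fails on a ground set of three binary variables. Take $r=1$, let $\Phi$ vanish on proper subsets, and on the whole set let it be the $k$-th power of the product $I(1;2|3)\,I(1;3|2)\,I(2;3|1)$ of conditional mutual informations. This is decomposable for every $k\ge1$. Consider distributions with uniform single-variable marginals and $\theta_{123}=0$. If (8) holds, then vanishing on proper subsets determines $\phi$ and the pair coefficients in (2) linearly from the four numbers $m_\emptyset,m_1,m_2,m_3$. But the powers $k=1,\dots,5$ are linearly independent on these distributions, so one of them is not of the form (8).

We now turn to three particular classes of criteria.

### 5.1 Bregman divergences

By the uniqueness in Theorem 7, the divergence (3) is not a combination of the two KL-divergences and a modular criterion. So nonnegativity and decomposability do not single out the KL-divergence. The following condition on first derivatives does single out entropy.

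**Lemma 8.** *Let $\Phi$ be a decomposable criterion with $r=1$. Suppose that, for all $A$ and distinct $a,b\in A$, the differential of $\Delta_{ab}\Phi_A$ vanishes at every distribution that splits $a,b$. Then $\Phi-c\,h$ is modular for some constant $c$.*

*Proof.* The hypothesis passes to the extension of $\Phi$ to probes. Let $u\in\mathcal F_B$, and let $u'\in\mathcal F_A$ satisfy $E_Bu'=0$. If $A\setminus B=\{a_1,\dots,a_m\}$, then

$$\Phi_{A+s}-\Phi_A-\Phi_{B+s}+\Phi_B=\sum_i\Delta_{sa_i}\Phi_{B\cup\{s,a_1,\dots,a_i\}}.$$

The right side has zero differential at $P[\epsilon u]$. Along the curve $\delta\mapsto P[\epsilon u+\delta u']$, the last three terms on the left are constant. So $\Gamma(\epsilon u+\delta u')$ has derivative zero at $\delta=0$, and $q(u,u')=0$.

It follows that $W$ maps $\mathcal F_B$ into itself. Since $q$ is local, $W$ is then local, and Lemma 4 gives $W=\alpha+\beta E$. The criterion $\Phi+\alpha h-\frac\beta2\sum_{s\in A\cap Z}E[s]^2$ has zero probe form, and Lemma 2 applies. □

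**Corollary 9.** *Let $\mathcal B$ be a criterion with $r=2$ such that each $\mathcal B_A$ is the Bregman divergence of a smooth convex function. Then $\mathcal B$ is decomposable if and only if*

$$\mathcal B_A(P,Q)=c\,D(P\|Q)+\sum_{v\in A}\phi_v(P_v,Q_v)$$

*for a constant $c\ge0$ and functions $\phi_v$.*

*Proof.* The right side is decomposable. Conversely, let $\mathcal B$ be decomposable, and put $\Phi_A(P)=\mathcal B_A(P,U)$ with $U$ uniform. Then $\Phi$ is decomposable. It differs from the generator of $\mathcal B$ by an affine function, so it also generates $\mathcal B$.

Write $F=\Delta_{ab}\Phi_A$. If $P$ and $Q$ both split $a,b$, then

$$0=\Delta_{ab}\mathcal B_A(P,Q)=F(P)-F(Q)-dF_Q(P-Q)=-dF_Q(P-Q).$$

Strictly positive product distributions $P$ affinely span the simplex, so $dF_Q=0$. Lemma 8 now gives the formula. Taking $P\ne Q$ with equal single-variable marginals shows that $c\ge0$. □

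The remark in [1] also fails as literally stated, that is, for the objective $f(H)$ obtained by minimizing the divergence over the distributions that factor over $H$. Take squared Euclidean distance, let $G$ be the path $1,2,3$ on binary variables, and let $P=U_1\otimes P_{23}$ with $P_{23}$ not a product. The choice $H=G$ forces the separator term to be zero. If $H$ has only the edge $\{1,2\}$, decomposability would then require $f(H)=f(H[\{2,3\}])>0$. But $f(H)\le\frac12f(H[\{2,3\}])$.

### 5.2 Distortion measures

For a chordal graph $H$ on $A$, let $P_H$ be the distribution that factors over $H$ and agrees with $P$ on the cliques of $H$. If $\Phi$ is decomposable with $r=1$, then $\Phi(P_H)$ can be computed from the clique marginals of $P$. It is therefore natural to try $\Phi(P_H)-\Phi(P)$ as a measure of the distortion caused by $H$.

**Corollary 10.** *Let $\Phi$ be a decomposable criterion with $r=1$ such that $\Phi(P_H)\ge\Phi(P)$ for all $P$ and all chordal $H$. Then $\Phi(P_H)-\Phi(P)=c\,D(P\|P_H)$ for a constant $c\ge0$.*

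*Proof.* If $H$ is the complete graph without the edge $\{a,b\}$, then $\Phi(P_H)-\Phi(P)=-\Delta_{ab}\Phi_A(P)$. This function is nonnegative and vanishes when $P$ splits $a,b$, so its differential vanishes there too. By Lemma 8, $\Phi-c\,h$ is modular. Modular terms agree at $P$ and $P_H$, and $h(P_H)-h(P)=D(P\|P_H)$. □

### 5.3 Gaussian models

In this subsection $\mathcal V$ is an infinite set of real variables. A tuple consists of centred Gaussian distributions with positive definite covariance matrices $\Sigma^j$ and precision matrices $K^j=(\Sigma^j)^{-1}$.

**Theorem 11.** *Let $\Phi$ be smooth in the covariance matrices, defined on every finite subset of $\mathcal V$, and invariant under permutations of $\mathcal V$. Then $\Phi$ is decomposable if and only if*

$$\Phi_A(\mathbf P)=\phi_\emptyset+\sum_{v\in A}\phi_v(\mathbf P_v)+\sum_{j=1}^r\Big(c_j\log\det\Sigma^j+\sum_{a,b\in A}K^j_{ab}\,M^j_{ab}(\mathbf P_{\{a,b\}})\Big)$$

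*for constants $\phi_\emptyset,c_j$ and smooth functions $\phi_v,M^j_{ab}$.*

*Proof.* The identity for log-densities in the proof of Lemma 1 shows that $\log\det\Sigma^j$ and the matrix $K^j$, padded with zeros, both satisfy (1). So the displayed functions are decomposable.

For the converse, add real-valued probes by renaming and averaging over signs. Let $\mathcal F_A$ now be the space of linear forms in the variables of $A$. For $E[u^2]<1$, define $\mathbf P[u]$ by setting $s=u+\sqrt{1-E[u^2]}\,\eta$ in component $j$ and $s=\eta$ in the others, where $\eta$ is an independent standard normal variable. The marginal on $B+s$ is again $\mathbf P_B[E_Bu]$, so the probe form $q$ is defined and local as before. Attaching $s$ adds $ww^{\mathsf T}/(1-E[u^2])$ to the padded matrix $K^j$, where $w$ is the coefficient vector of $s-u$.

*Lemma 2 remains true.* A probe with $u=t(x_a\pm x_b)$ adds $\pm t^2/(1-E[u^2])$ to $K^j_{ab}$. For Step 1, the function $\Delta_{ab}\Phi_A$ vanishes whenever all the $K^k_{ab}$ are zero, so only its derivatives in these entries are in question. If $K^j_{ab}$ is changed to $-\epsilon^2$, then one probe with $\|u\|=O(\epsilon)$ restores the splitting. As before, $\Delta_{ab}\Phi_A=O(\epsilon^4)$, so the derivative is zero.

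For Step 2, cancel each $K^k_{ab}$ with $N$ probes satisfying $\|u\|^2=O(1/N)$. Then perturb only the entry $\Sigma^j_{ab}=\Sigma^j_{ba}$ of the joint covariance. Marginals that omit $a$ or $b$ do not move, and each $u$ moves at rate $O(\|u\|)$. The same telescoping identity gives $\partial\Phi_A/\partial\Sigma^j_{ab}=0$. So $\Phi_A$ is unchanged when each $\Sigma^j$ is replaced by its diagonal, and $\Phi$ is modular.

*Every probe form is realized by a function of the stated kind.* Fix $j$, and define a local operator $y$ by

$$E[u\,yf]=\frac d{d\epsilon}\Big|_{\epsilon=0}q_{\mathbf P[\epsilon u]}(f,s).$$

Attach two probes of unit variance with conditional means $\alpha u$ and $\beta u'$ and conditional covariance $\gamma$. The resulting tuple is $(\mathbf P[\alpha u])[v]$, with

$$v=\beta u'+\frac{\gamma(s-\alpha u)}{1-\alpha^2E[u^2]}.$$

The coefficient of $\alpha\beta\gamma$ in the value of $\Phi$ is $E[u\,yu']-q(u,u')$. It is symmetric in $u$ and $u'$, so $y$ is self-adjoint.

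By locality $yx_a=\lambda_a(\mathbf P_a)x_a$, and self-adjointness gives $(\lambda_a-\lambda_b)\Sigma^j_{ab}=0$. Any two marginals can be joined with nonzero covariance, so all the $\lambda_a$ equal one constant $\lambda$. Also $\kappa=q_{\mathbf P[u]}(s,s)$ is a constant, since $s$ is standard normal in every component.

Let $\Psi_A=\frac12\sum_{a,b\in A}K^j_{ab}\,q(x_a,x_b)$. Attaching a probe with index $j$ increases $\Psi$ by

$$\frac{q_{\mathbf P[u]}(s-u,s-u)}{2(1-E[u^2])}=\tfrac12\Big(\kappa+q(u,u)+(\kappa-2\lambda)E[u^2]\Big)+O(\|u\|^3),$$

and increases $\log\det\Sigma^j$ by $\log(1-E[u^2])$. Hence $\Psi+(\kappa/2-\lambda)\log\det\Sigma^j$ has $j$-th probe form $q$, and its other probe forms vanish. Subtracting these functions from $\Phi$, for $j=1,\dots,r$, leaves a modular function. □

## References

[1] M. Narasimhan and J. Bilmes, "Optimization on Seperator Trees", Technical Report UWEETR-2004-0018, University of Washington, 2004.

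[2] J. Aczél, B. Forte and C. T. Ng, "Why the Shannon and Hartley entropies are 'natural'", Advances in Applied Probability, v. 6 (1974), pp. 131–146.

[3] C. T. Ng, "Representation for measures of information with the branching property", Information and Control, v. 25 (1974), pp. 45–56.

[4] P. Baudot and D. Bennequin, "The homological nature of entropy", Entropy, v. 17 (2015), pp. 3253–3318.

[5] J. P. Vigneaux, "Topology of Statistical Systems: A Cohomological Approach to Information Theory", Ph.D. thesis, Université de Paris, 2019. See also arXiv:2107.04377.

[6] L. Lang, C. de Mulatier, R. Quax and P. Forré, "Abstract Markov Random Fields", arXiv:2407.02134.

[7] J. Jiao, T. A. Courtade, A. No, K. Venkat and T. Weissman, "Information measures: the curious case of the binary alphabet", IEEE Transactions on Information Theory, v. 60 (2014), pp. 7616–7626.

[8] M. E. Fisher, "Transformations of Ising models", Physical Review, v. 113 (1959), pp. 969–981.

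[9] N. Le Roux and Y. Bengio, "Representational power of restricted Boltzmann machines and deep belief networks", Neural Computation, v. 20 (2008), pp. 1631–1649.

[10] G. Hochschild, "On the cohomology groups of an associative algebra", Annals of Mathematics, v. 46 (1945), pp. 58–67.
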